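\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Short Proof of Almost-Global Velocity-free\\
Attitude Synchronization on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the leaderless and leader--follower
theorems of Afshari, Boughellaba and Tayebi on velocity-free attitude
synchronization. The setting is theirs: an undirected tree, at least two
non-collinear inertial vectors and, in the leader--follower case, a constant
reference known to one agent. The closed loop is written as a mechanical
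system and a gradient flow that share one potential. A single argument then
gives almost-global asymptotic stability for both schemes and treats all
undesired equilibria at once. It also shows that every solution converges to
one equilibrium, and it requires distinct eigenvalues only of the weighting
matrix of the auxiliary systems.
\end{abstract}

\section{Introduction}
Attitude synchronization asks a group of rigid bodies to agree on an
orientation by exchanging information with their neighbors. The orientation
may be left free (the leaderless problem) or prescribed through one agent
(the leader--follower problem). Continuous time-invariant feedback cannot
stabilize an attitude globally~\cite{bhat}, so the usual goal is
almost-global asymptotic stability. For fully damped mechanical systems, a
standard route to it combines the total energy with a study of the saddle
points of the potential~\cite{kod}.

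When angular velocities are not measured, damping has to be supplied
indirectly. An auxiliary quaternion system was used for this purpose
in~\cite{tay08}, and for groups of spacecraft in~\cite{abd09}. Velocity-free
laws that act directly on vector measurements were obtained for one body
in~\cite{tay13,benz}. Networks with vector measurements and rate gyros were
treated in~\cite{bou}. Afshari, Boughellaba and Tayebi~\cite{abt} recently
removed the gyros, and stated almost-global stability theorems for both
problems on trees. Their proofs, the only ones known to us, work with
relative attitudes and a block incidence matrix. For each scheme they apply
Barbalat's lemma three times, show that the Jacobian at an undesired
equilibrium is nonsingular, and locate an unstable eigenvalue through a case
analysis of a rational matrix function.

In this paper, both theorems are obtained from one proof, which rests on
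three observations. First, the torques and the auxiliary inputs together
form the negative gradient of one potential. Second, on a tree this
potential is a sum of Rayleigh quotients in independent variables. Third, in
absolute attitudes the linearization is governed by the symmetric matrix
$K+\diag(\lambda^2J,\lambda k_PI)$, where $K$ is the Hessian of the
potential. At any undesired equilibrium this matrix has a negative eigenvalue
for $\lambda=0$ and is positive definite for large $\lambda$, which gives
an unstable mode. No incidence matrix, explicit Hessian or case analysis is
needed. We also prove that each solution converges to a single equilibrium.
This is used in the measure-zero argument, and is not addressed
in~\cite{abt}.

The controllers and the Lyapunov function are those of~\cite{abt}. So is the
idea of following the least eigenvalue of a symmetric matrix along the real
axis, which is classical for matrix polynomials~\cite{glr}.
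Lemmas~\ref{lem:grad} and~\ref{lem:crit}(a) recast identities
from~\cite{tay13} and are proved here. The convergence step combines two
known devices: a gradient inequality of {\L}ojasiewicz type, as
in~\cite{hj}, and the passage from observability to energy decay, as
in~\cite{har}.

\section{Preliminaries}
\subsection{Communication Graph}
The agents are the vertices $\mathcal V=\{1,\dots,N\}$ of an undirected graph
$\mathcal G$, and $\mathcal N_i$ is the set of neighbors of agent $i$. Each
edge receives an index $k\in\mathcal M$ and an arbitrary orientation.

\subsection{Notations and Attitude Representation}
Unit quaternions are written $Q=[q^\top,\eta]^\top\in\mathbb S^3$, and their
product is denoted by $\odot$. For $v\in\mathbb R^3$, let
$\bar v:=[v^\top,0]^\top$ and let $v^\times$ be the matrix of
$w\mapsto v\times w$. The map
\begin{equation}\label{rod}
\mathcal R(Q)=(\eta^2-q^\top q)I_3+2qq^\top+2\eta q^\times
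\end{equation}
is a homomorphism onto $SO(3)$. A motion has body velocity $v$ if
$\dot Q=\frac12Q\odot\bar v$. In that case $b=\mathcal R(Q)^\top a$ satisfies
$\dot b=b\times v$ for every constant $a$. For a smooth function $U$ of
several unit quaternions, $\nabla U$ is the body-frame gradient, defined by
$\dot U=\nabla U^\top v$ along all motions, where $v$ stacks the body
velocities.

\subsection{Almost-Global Stability}
A compact set is almost globally asymptotically stable if it is stable and
attracts all initial states outside a set of measure zero. Apart from
LaSalle's invariance principle, we use only the following standard form of
the center-stable manifold theorem.

\begin{fact}[{\cite[Theorem 2]{lee}}]\label{fact}
Let $\Phi$ be a $C^1$ map of a manifold into itself whose differential is
everywhere invertible. The points whose iterates converge to some fixed
point at which $D\Phi$ has an eigenvalue of modulus greater than one form a
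set of measure zero.
\end{fact}

\section{Problem Formulation}
\subsection{Rigid-Body Dynamics and Vector Measurements}
Agent $i$ has attitude $Q_i$, angular velocity $\omega_i$, inertia
$J_i=J_i^\top\succ0$ and an auxiliary state $P_i\in\mathbb S^3$, with
\begin{equation}\label{dyn}
\begin{gathered}
\dot Q_i=\tfrac12Q_i\odot\bar\omega_i,\qquad
\dot P_i=\tfrac12P_i\odot\bar\beta_i,\\
J_i\dot\omega_i=-\omega_i\times J_i\omega_i+\tau_i .
\end{gathered}
\end{equation}
Given constant unit vectors $a_1,\dots,a_m$ and a constant reference $Q_d$,
set $b_i^\ell:=\mathcal R(Q_i)^\top a_\ell$,
$\tilde b_i^\ell:=\mathcal R(P_i)^\top a_\ell$ and
$b_d^\ell:=\mathcal R(Q_d)^\top a_\ell$.

\subsection{Control Laws}
The inputs proposed in~\cite{abt} are
\begin{equation}\label{law}
\begin{aligned}
\beta_i&=-\sum_{\ell=1}^m c_{\gamma\ell}\,\tilde b_i^\ell\times b_i^\ell,\\
\tau_i&=k_Q\sum_{j\in\mathcal N_i}\sum_{\ell=1}^m
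c_{\rho\ell}\,b_j^\ell\times b_i^\ell-k_P\beta_i\\
&\quad+k_i\sum_{\ell=1}^m c_{d\ell}\,b_d^\ell\times b_i^\ell ,
\end{aligned}
\end{equation}
where $k_Q$, $k_P$ and all $c_{\kappa\ell}$ are positive, and $k_i=0$ for
$i\ne1$. The leader--follower scheme has $k_1>0$. The leaderless scheme has
$k_1=0$, and $Q_d$ may then be fixed arbitrarily. For
$\kappa\in\{\rho,\gamma,d\}$, let
\[
W_\kappa:=\sum_{\ell=1}^m c_{\kappa\ell}\,(I_3-a_\ell a_\ell^\top).
\]

\begin{assumption}\label{as1}
Two of the vectors $a_\ell$ are non-collinear.
\end{assumption}
\begin{assumption}\label{as2}
The graph $\mathcal G$ is a tree.
\end{assumption}
\begin{assumption}\label{as3}
The eigenvalues of $W_\gamma$ are distinct.
\end{assumption}

These assumptions are in force from now on. In~\cite{abt}, distinct
eigenvalues are required of $W_\rho$ and $W_d$ as well. Since
$q^\top W_\kappa q=\sum_\ell c_{\kappa\ell}\|a_\ell\times q\|^2$,
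Assumption~\ref{as1} gives $W_\kappa\succ0$.

Let $\omega,\beta,\tau\in\mathbb R^{3N}$ be the stacked vectors and
$J:=\diag(J_1,\dots,J_N)$. The closed loop \eqref{dyn}--\eqref{law} is a
smooth autonomous system $\dot x=f(x)$ with state
\[
x=(Q_1,\dots,Q_N,P_1,\dots,P_N,\omega)
\]
in $\mathcal S:=(\mathbb S^3)^{2N}\times\mathbb R^{3N}$. Its flow is denoted
by $\Phi_t$, and measure zero refers to $\mathcal S$.

\section{Preliminary Results}
We first describe the equilibria. Define the errors
\[
\tilde Q_k:=Q_j\odot Q_i^{-1},\quad
\tilde P_i:=P_i\odot Q_i^{-1},\quad
\bar Q_1:=Q_d\odot Q_1^{-1},
\]
where edge $k$ goes from $j$ to $i$. These $2N$ errors are global
coordinates on $(\mathbb S^3)^{2N}$. Indeed, $\bar Q_1$ determines $Q_1$, the
$\tilde Q_k$ then determine each $Q_i$ along the unique path from agent~1,
and $P_i=\tilde P_i\odot Q_i$. All these operations are smooth.

Let $\mathcal Q_I:=\{[0^\top,\pm1]^\top\}$, and let $\mathcal Q_\pi^\kappa$
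consist of the quaternions $[u^\top,0]^\top$ with $u$ a unit eigenvector of
$W_\kappa$. Let $\mathcal U\subset\mathcal S$ be the set where $\omega=0$ and
\begin{gather*}
\tilde Q_k\in\mathcal Q_I\cup\mathcal Q_\pi^\rho\ \ \forall k,\qquad
\tilde P_i\in\mathcal Q_I\cup\mathcal Q_\pi^\gamma\ \ \forall i,\\
\bar Q_1\in\mathcal Q_I\cup\mathcal Q_\pi^d\ \ \text{if }k_1>0 .
\end{gather*}
The desired set $\Gamma$ is the part of $\mathcal U$ where all the errors
just constrained lie in $\mathcal Q_I$. The undesired set is
$\bar\Gamma:=\mathcal U\setminus\Gamma$. Both sets are compact. In the error
coordinates they are the sets $\Gamma_d,\bar\Gamma_d$ of~\cite{abt} when
$k_1>0$. When $k_1=0$, they are the sets $\Gamma_Q,\bar\Gamma_Q$
of~\cite{abt}, with the remaining coordinate $\bar Q_1$ free.

Finally, let $\phi_\kappa(Q):=2q^\top W_\kappa q$ and
\begin{equation}\label{pot}
U:=k_Q\sum_{k\in\mathcal M}\phi_\rho(\tilde Q_k)
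+k_P\sum_{i\in\mathcal V}\phi_\gamma(\tilde P_i)+k_1\phi_d(\bar Q_1).
\end{equation}

\begin{lemma}\label{lem:grad}
As a function of $(Q_1,\dots,Q_N,P_1,\dots,P_N)$, the potential satisfies
$\nabla U=-\col(\tau,k_P\beta)$.
\end{lemma}
\begin{proof}
Let $Q_r,Q_s$ have body velocities $v_r,v_s$ and measurements
$b_r^\ell,b_s^\ell$, and let $q$ be the vector part of $Q_r\odot Q_s^{-1}$.
By \eqref{rod}, $1-(b_r^\ell)^\top b_s^\ell=2\|a_\ell\times q\|^2$. Hence
$\phi_\kappa(Q_r\odot Q_s^{-1})
=\sum_\ell c_{\kappa\ell}(1-(b_r^\ell)^\top b_s^\ell)$, and
$\dot b=b\times v$ gives
\[
\frac{d}{dt}\phi_\kappa(Q_r\odot Q_s^{-1})
=(v_r-v_s)^\top\sum_\ell c_{\kappa\ell}\,b_r^\ell\times b_s^\ell .
\]
Sum this identity over the terms of \eqref{pot} and compare with \eqref{law}.
\end{proof}

\begin{lemma}\label{lem:crit}
(a) The critical set of $\phi_\kappa$ is
$\mathcal Q_I\cup\mathcal Q_\pi^\kappa$. For $\kappa=\gamma$, it consists of
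eight nondegenerate points.

(b) $\mathcal U=\{x:\omega=0,\ \nabla U=0\}$, which is the set of equilibria.

(c) Near each $x^*\in\mathcal U$ one has $|U-U(x^*)|\le c\|\nabla U\|^2$ for
some $c>0$. If $x^*\in\bar\Gamma$, the Hessian of $U$ at $x^*$ has a negative
eigenvalue.
\end{lemma}
\begin{proof}
The function $\phi_\kappa$ is the Rayleigh quotient of the $4\times4$ matrix
$\diag(2W_\kappa,0)$. Its critical points are therefore the unit eigenvectors
of this matrix, which form $\mathcal Q_I\cup\mathcal Q_\pi^\kappa$. Extend
one of them, $e_0$, to an orthonormal eigenbasis $e_0,\dots,e_3$ with
eigenvalues $\mu_0,\dots,\mu_3$. In the coordinates $y_l=e_l^\top Q$,
$l=1,2,3$, around $e_0$,
\begin{equation}\label{nf}
\phi_\kappa=\mu_0+\sum_{l=1}^3(\mu_l-\mu_0)y_l^2 .
\end{equation}
For $\kappa=\gamma$ the four eigenvalues are distinct, which proves (a).

The terms of \eqref{pot} depend on separate coordinates. So $U$ is critical
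exactly when each term is, and (b) follows from (a) and Lemma~\ref{lem:grad}.

Summing \eqref{nf} gives local coordinates in which
$U-U(x^*)=\sum_{l=1}^{6N}\alpha_ly_l^2$. (If $k_1=0$, any chart for
$\bar Q_1$ will do, with zero coefficients.) Since
$\partial U/\partial y_l=2\alpha_ly_l$, the inequality in (c) follows. If
$e_0\in\mathcal Q_\pi^\kappa$, then $\mu_0>0$ while another $\mu_l$ is zero.
Thus some $\alpha_l$ is negative when $x^*\in\bar\Gamma$.
\end{proof}

\section{Velocity-free Leaderless and Leader--Follower\\
Attitude Synchronization}
The following statement contains Theorem~1 of~\cite{abt} ($k_1=0$) and
Theorem~2 of~\cite{abt} ($k_1>0$).

\begin{theorem}\label{thm}
Under Assumptions~\ref{as1}--\ref{as3}, and for any $k_1\ge0$, the closed
loop \eqref{dyn}--\eqref{law} has the following properties.
\begin{enumerate}
\item[(i)] Every solution converges to a single point of
$\mathcal U=\Gamma\cup\bar\Gamma$.
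\item[(ii)] The set $\bar\Gamma$ is unstable, and so is each of its points.
\item[(iii)] The set $\Gamma$ is almost globally asymptotically stable.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: Energy.} Let $V:=U+\frac12\omega^\top J\omega$. By
Lemma~\ref{lem:grad},
\begin{equation}\label{vdot}
\dot V=-\tau^\top\omega-k_P\|\beta\|^2+\omega^\top\tau=-k_P\|\beta\|^2 .
\end{equation}
The function $V$ is nonnegative, vanishes exactly on $\Gamma$, and has
compact sublevel sets. Hence solutions exist and are bounded for $t\ge0$,
and $\Gamma$ is stable.

Consider a solution with $\beta\equiv0$. Each $P_i$ is constant, and by
Lemma~\ref{lem:grad} each $\tilde P_i$ stays in the critical set of
$\phi_\gamma$. This set is finite, so $\tilde P_i$ is constant, and therefore
so is $Q_i$. It follows that $\omega\equiv0$ and $\tau\equiv0$. By LaSalle's
principle and Lemma~\ref{lem:crit}(b), every solution approaches
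$\mathcal U$.

\smallskip
\emph{Step 2: Linearization.} Fix $x^*\in\mathcal U$. As local coordinates,
take $\omega$ together with $\xi_i$ and $\zeta_i$, defined as twice the
vector parts of $(Q_i^*)^{-1}\odot Q_i$ and $(P_i^*)^{-1}\odot P_i$. Then
$\dot\xi_i=T(\xi_i)\omega_i$ and $\dot\zeta_i=T(\zeta_i)\beta_i$, where
$T(z):=(1-\|z\|^2/4)^{1/2}I_3+\frac12z^\times$ satisfies $T(0)=I_3$ and
$\|T(z)\|\le1$. Let $K=K^\top$ be the Hessian of $U$ with respect to
$(\xi,\zeta)$ at $x^*$. To first order $\nabla U=K\col(\xi,\zeta)$, so by
Lemma~\ref{lem:grad} the linearized system is
\begin{equation}\label{lin}
\dot\xi=\omega,\qquad
\begin{bmatrix}J\dot\omega\\k_P\dot\zeta\end{bmatrix}
=-K\begin{bmatrix}\xi\\\zeta\end{bmatrix}.
\end{equation}
Denote its system matrix by $\mathcal J$. We need two properties of it.

\emph{(A) If $x^*\in\bar\Gamma$, then $\mathcal J$ has a positive
eigenvalue.} The least eigenvalue of
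\begin{equation}\label{pencil}
K(\lambda):=K+\diag(\lambda^2J,\ \lambda k_PI_{3N})
\end{equation}
is negative at $\lambda=0$ by Lemma~\ref{lem:crit}(c), and positive for large
$\lambda$. By continuity, $K(\lambda)\col(\xi_0,\zeta_0)=0$ for some
$\lambda>0$ and some $(\xi_0,\zeta_0)\ne0$. Then
$(\xi,\zeta,\omega)=e^{\lambda t}(\xi_0,\zeta_0,\lambda\xi_0)$ solves
\eqref{lin}.

\emph{(B) A solution of \eqref{lin} with $\zeta\equiv0$ on $[0,1]$ is zero.}
Such a solution satisfies $K_{21}\xi\equiv0$, where $K_{21}$ is the lower
left block of $K$. Only the term $k_P\phi_\gamma(P_i\odot Q_i^{-1})$ of $U$
contains $\zeta_i$, so $K_{21}$ is block diagonal. Since $\tilde P_i^*$ is a
critical point of $\phi_\gamma$, the chain rule shows that the $i$-th block
is $k_PS_i^\top H_iS_i'$. Here $H_i$ is the Hessian of $\phi_\gamma$ in a
chart around $\tilde P_i^*$, and $S_i,S_i'$ are the Jacobians of
$\tilde P_i$ with respect to $\zeta_i,\xi_i$. The matrix $H_i$ is invertible
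by Lemma~\ref{lem:crit}(a), and $S_i,S_i'$ are invertible because group
translations and inversion are diffeomorphisms. Hence $\xi\equiv0$ and
$\omega=\dot\xi\equiv0$.

\smallskip
\emph{Step 3: Convergence to a point.} We claim that for each
$x^*\in\mathcal U$ there are $c_2>c_1>0$ such that, for $x$ near $x^*$,
\begin{align}
V(x)-V(\Phi_1(x))&\ge c_1\|f(x)\|^2,\label{low}\\
V(x)-V(x^*)&\le c_2\|f(x)\|^2.\label{up}
\end{align}
The norm may be taken in the chart of Step~2 or in the ambient Euclidean
space, since the two are locally equivalent.

Inequality \eqref{up} follows from Lemmas~\ref{lem:grad}
and~\ref{lem:crit}(c), because $\omega_i$, $\beta_i$ and
$\tau_i=J_i\dot\omega_i+\omega_i\times J_i\omega_i$ are all $O(\|f(x)\|)$.

For \eqref{low}, let $\Pi$ extract the $\zeta$-component. For $x$ near $x^*$
the solution stays in the chart on $[0,1]$, and the identity
$f(\Phi_t(x))=D\Phi_t(x)f(x)$ gives $\dot\zeta(t)=\Pi D\Phi_t(x)f(x)$. By
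\eqref{vdot} and $\|\beta\|\ge\|\dot\zeta\|$,
\[
V(x)-V(\Phi_1(x))\ge k_P\int_0^1\|\Pi D\Phi_t(x)f(x)\|^2dt .
\]
The quadratic form $w\mapsto\int_0^1\|\Pi D\Phi_t(x)w\|^2dt$ depends
continuously on $x$. At $x^*$ it is positive definite by (B), since
$D\Phi_t(x^*)=e^{t\mathcal J}$. This proves \eqref{low}.

Now take any solution $x(t)$. Its limit set is a compact subset of
$\mathcal U$ on which $V$ equals $V_\infty:=\lim V(x(t))$. Cover this set by
finitely many of the above neighborhoods, centered at its own points, and
choose common constants. For large $t$, the nonincreasing function
$h(t):=V(x(t))-V_\infty\ge0$ satisfies
\[
h(t)-h(t+1)\ge c_1\|\dot x(t)\|^2\ge\frac{c_1}{c_2}\,h(t).
\]
Thus $h$ decays exponentially, and so does $\|\dot x\|^2\le h/c_1$. Therefore
$x(t)$ has a limit, which proves (i).

\smallskip
\emph{Step 4: Almost all solutions.} The time-one map $\Phi_1$ is smooth on
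$\mathcal S$ and has an invertible differential. By (A), at every
$x^*\in\bar\Gamma$ the matrix $D\Phi_1(x^*)=e^{\mathcal J}$ has an eigenvalue
greater than one. By (i) and Fact~\ref{fact}, the initial states not
attracted to $\Gamma$ form a set of measure zero. With Step~1, this proves
(iii). In particular, solutions that converge to $\Gamma$ start arbitrarily
close to any point of $\bar\Gamma$. Since $\Gamma$ and $\bar\Gamma$ are
disjoint compact sets, (ii) follows.
\end{proof}

For almost every initial state, then, $\omega\to0$ and all the rotations
$\mathcal R(Q_i)$ tend to one constant rotation. This rotation is
$\mathcal R(Q_d)$ when $k_1>0$.

\begin{remark}
Eliminating $\zeta$ from \eqref{pencil} produces a rational matrix function
of the kind studied in~\cite{abt}. Its poles lead to the case analysis there,
and keeping $\zeta$ avoids them.
\end{remark}

\begin{remark}
If $k_1>0$ and all three weighting matrices have distinct eigenvalues, then
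$\mathcal U$ is finite. Hence Theorem~2 of~\cite{abt} needs neither (B) nor
Step~3. For $k_1=0$ the situation is different. The dynamics of
$(\tilde Q_k,\tilde P_i,\omega)$ still involve the absolute attitudes, and the
equilibria in $\mathcal S$ come in three-dimensional families. Approaching a
continuum of linearly unstable equilibria is not in general a measure-zero
event~\cite{free}, so convergence to a point must be checked, as is done for
consensus on spheres in~\cite{mark}.
\end{remark}

\section{Conclusion}
The leaderless and leader--follower theorems of~\cite{abt} were derived from
a single argument, based on one potential and one symmetric matrix
polynomial. The argument assumes a tree, two non-collinear inertial vectors
and distinct eigenvalues of $W_\gamma$, and it also yields convergence of
every solution to an equilibrium. The tree enters only through the error
coordinates used in Lemma~\ref{lem:crit}. Graphs with cycles, for which these
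coordinates are unavailable, are not covered.

\end{document}
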